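# The Interaction Complexity of Expert Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Resetting a learner to states that the expert visits brings the cost of inverse reinforcement learning down from exponential to polynomial in the horizon (Swamy et al., 2023). We determine the polynomial. Consider horizon $T$, $A$ actions, a policy class $\Pi$ and a reward class $\mathcal F_r$, with $|\Pi|$ at least a fixed power of $TA$. Coming within $\epsilon T$ of a stationary expert takes
$$\Theta\!\left(\frac{T^3A\log|\Pi|+T\log|\mathcal F_r|}{\epsilon^2}\right)$$
interactions. For a time-varying expert, $T^3$ becomes $T^4$, and our bounds match up to a factor $O(16^{\log^*T})$. The lower bounds apply to every learner. The policy-class terms persist when the reward is known and the expert is optimal, so the horizon dependence of Policy Search by Dynamic Programming is essentially unimprovable. We also show that ordinary rollouts cannot stand in for expert resets, and that resets to arbitrary states save at most polylogarithmic factors.

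## 1 Introduction

Inverse reinforcement learning (IRL) imitates an expert by alternating between two steps. One finds a reward under which the learner falls behind the expert, and the other improves the learner on that reward. Traditionally the second step is a full RL problem, which can take exponentially many interactions.

Swamy, Choudhury, Bagnell and Wu (2023) avoid this cost by starting rollouts from the expert's state distribution. Their algorithm `MMDP` learns one policy per timestep, `NRMM` learns a stationary policy, and `FILTER` mixes expert resets with ordinary rollouts. Their analysis of `MMDP` gives a performance gap of $\epsilon T$ after about
$$T^4A^2\log(|\Pi||\mathcal F_r|)/\epsilon^2$$
interactions. (Their Lemma 3.2 and Theorem 3.3 combine to give $T^6$ as stated, but the proof of the lemma supports $T^4$.) Their lower bounds show that training error can compound. They do not limit how quickly another algorithm might learn.

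There are reasons to hope for much less than $T^4$. In a tabular MDP with $S$ states and a known reward, $\tilde O(T^2SA/\epsilon^2)$ interactions suffice even without resets (Zhang et al., 2024). Reset-based methods also look wasteful, since they spend a whole rollout to evaluate its first action.

We show that this waste is unavoidable. The idea behind our constructions is that ***an MDP can make each rollout informative about only the first few actions after the reset, while making each of those actions matter very little.***

We make four contributions.

**1. We find the minimax rate for a stationary expert, up to constants.** It is attained by `NRMM` with one sample per update. The dependence on $A$ is linear, and the reward class contributes only an additive $T\log|\mathcal F_r|/\epsilon^2$.

**2. We show that $T^4$ is the right order for a time-varying expert.** Our bounds differ by a factor $O(16^{\log^*T})$. They match up to constants whenever $A$ is at least a fixed iterated logarithm of $T$.

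**3. We show that ordinary rollouts do not replace resets.** For large policy classes, even exponentially many of them reduce the required number of expert resets by only a constant factor in the stationary case. This covers every schedule for `FILTER`.

**4. We extend the lower bounds to stronger access.** They survive a limited supply of action-labeled demonstrations. Up to polylogarithmic factors, they also survive a simulator that can be queried at any state.

We first place these results among earlier ones.

## 2 Related Work

Learning from a reset distribution goes back to Kakade and Langford (2002), Kakade (2003), and the Policy Search by Dynamic Programming (PSDP) algorithm of Bagnell et al. (2003). Ross and Bagnell (2014) give a no-regret version, and both they and Uchendu et al. (2023) relate it to contextual bandits. Our upper bound combines that reduction with EXP4 (Auer et al., 2002) and with multiplicative weights over rewards (Syed and Schapire, 2007). Its ingredients are standard, and our main contribution is the lower bounds.

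The closest lower bounds are those of Krishnamurthy, Li and Sekhari (2025) and Li (2026). They prove superpolynomial bounds when the reset distribution only *covers* good policies, in the agnostic and realizable cases respectively. Espinosa-Dice et al. (2025) discuss hardness when the expert lies outside the policy class. None of these results applies to exact resets from a realizable expert, where the complexity is polynomial. Contextual bandit lower bounds (Agarwal et al., 2012) do apply, but they do not capture the horizon. To our knowledge, the optimal horizon dependence in this setting was open.

We borrow several proof tools:

- We hide part of the state behind random labels, as in Sekhari et al. (2021) and Krishnamurthy et al. (2025).
- We track the learner's knowledge using blockwise density, an idea from communication complexity (Göös et al., 2016; 2017).
- Lemma A.2 is a leftover-hash calculation (Impagliazzo et al., 1989).
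- Our first instance is a hidden form of the Cliff MDP (Swamy et al., 2021; 2023).
- The scores in Theorems 3.2 and 4.3 resemble the LeadingOnes and Royal Road functions of evolutionary computation (Rudolph, 1997; Mitchell et al., 1992).

## 3 The Cost of Expert Resets

### 3.1 Inverse RL on a Budget

We consider finite MDPs with horizon $T$, time-stamped states, $A=|\mathcal A|\ge2$ actions and unknown dynamics. The learner knows a finite policy class $\Pi$. It also knows a finite class $\mathcal F_r$ of functions $\mathcal S\times\mathcal A\to[-1,1]$ that contains the true reward $r$. Write
$$J(\pi,f)=\mathbb E_\pi\sum_{t=1}^Tf(s_t,a_t).$$
The expert is *stationary* if $\pi_E\in\Pi$ and *time-varying* if $\pi_E\in\Pi^T$. Its state distribution at time $t$ is $\rho_E^t$.

The learner is given $J(\pi_E,f)$ for every $f\in\mathcal F_r$. In each rollout it chooses a time $t$, receives a fresh state $s_t\sim\rho_E^t$, and acts until it decides to stop or reaches the horizon. We call this an *ordinary rollout* if $t=1$ and an *expert reset* otherwise. Every state received counts as one interaction. The output $\hat\pi$ may be any randomized, history-dependent policy.

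This is the access used by `NRMM`, `FILTER` and dual `MMDP`. Primal `MMDP` also reads the expert's action at each reset. With unlimited action labels, behavioral cloning solves the realizable problem without acting at all, so we count labels separately in Section 4.

A learner is *$\epsilon$-good* if on every instance
$$\mathbb E\big[J(\pi_E,r)-J(\hat\pi,r)\big]\le\epsilon T .$$
Let $n_{\rm stat}$ and $n_{\rm var}$ be the smallest interaction budgets that admit an $\epsilon$-good learner for stationary and time-varying experts. Both are worst cases over state spaces and over classes of at most the given sizes.

Throughout, $c>0$ and $T_0$ are universal constants, and $\log$ is the natural logarithm. Unless stated otherwise, the lower bounds assume
$$T\ge T_0,\qquad \epsilon\le 1/32,\qquad |\Pi|\ge(TA)^{32}.$$
Some condition on $|\Pi|$ is needed in the stationary case, because a small class can be searched by evaluating each member.

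### 3.2 An Upper Bound: One Sample per Update

Let $\Pi'=\Pi$ for a stationary expert and $\Pi'=\Pi^T$ otherwise.

> **Algorithm 1: One-sample `NRMM`**
>
> Start with uniform weights $w_1$ on $\Pi'$ and $q_1$ on $\mathcal F_r$. Set $\eta=\sqrt{2\log|\Pi'|/(kA)}$ and $\eta'=\sqrt{2\log|\mathcal F_r|/k}$. For $i=1,\dots,k$:
>
> 1. Let $\sigma_i(a|s)=\sum_\pi w_i(\pi)\pi(a|s)$ and $f_i=\sum_fq_i(f)f$.
> 2. Draw $t$ uniformly from $[T]$, reset to $s_t\sim\rho_E^t$, and follow $\sigma_i$ to the horizon. Set
> $$x_i(\pi)=\frac{\pi(a_t|s_t)}{\sigma_i(a_t|s_t)}\Big(\frac12-\frac1{2T}\sum_{\tau=t}^Tf_i(s_\tau,a_\tau)\Big).$$
> 3. Take an ordinary rollout $(s'_\tau,a'_\tau)$ of $\sigma_i$. Set
> $$x_i'(f)=\frac12-\frac1{4T}\Big(J(\pi_E,f)-\sum_{\tau=1}^Tf(s'_\tau,a'_\tau)\Big).$$
> 4. Update $w_{i+1}\propto w_ie^{-\eta x_i}$ and $q_{i+1}\propto q_ie^{-\eta'x'_i}$.
>
> Return the policy that draws $i$ uniformly and follows $\sigma_i$.

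**Theorem 3.1. Upper Bound:** *Algorithm 1 uses at most $2kT$ interactions. Its expected gap is at most*
$$2T^2\sqrt{2A\log|\Pi'|/k}+4T\sqrt{2\log|\mathcal F_r|/k}.$$
[Proof: A.3]

### 3.3 Construction 1: A Hidden Cliff

Both main constructions use one template. Fix $H\le T/4$, $\Delta\le1/4$, and a monotone *score* $\Psi:\{0,1\}^H\to[0,1]$ with $\Psi(1,\dots,1)=1$.

- At each step $t\le H$, the state displays a fresh uniform *ballot* $v_t\in\mathcal A^K$. Policy $j\in[K]$ plays $v_t(j)$. Later actions have no effect, and all policies then play the same fixed action.
- The expert plays $v_t(\theta_t)$ for a secret *key* $\theta_t\in[K]$. The state records the hidden bit $y_t=\mathbb 1[a_t=v_t(\theta_t)]$.
- After step $H$, a $\{0,1\}$-valued coin with mean $\frac12+\Delta\Psi(y)$ is tossed. It stays hidden through time $\lfloor T/2\rfloor$. At every later step it is displayed and paid as the reward. There is no other reward.

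Lemma A.1 turns this process into a fully observed MDP. The reward function is known, and the expert is optimal from every state. A reset at time $t\le H$ sets $y_1=\dots=y_{t-1}=1$. The learner must then spend at least $T/4$ interactions to see the coin.

For a stationary expert, all steps share one uniformly random key. Let $\operatorname{run}(y)$ be the number of leading ones in $y$, and take
$$\Psi(y)=\big(2\operatorname{run}(y)/H-1\big)_+ .$$

**Theorem 3.2. Stationary Lower Bound:** *Even when $\mathcal F_r=\{r\}$,*
$$n_{\rm stat}\ge c\,\frac{T^3A\log|\Pi|}{\epsilon^2}.$$
[Proof: A.4]

Intuitively, a learner that does not know the key falls off the cliff almost immediately after each reset. The uncertain part of its score has variance $O(1/(AT^2))$. One coin therefore supplies $O(\Delta^2/(AT^2))$ of the $\log K$ nats that the learner needs.

### 3.4 Construction 2: A Tower of Thresholds

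A time-varying expert has $H$ independent keys, so we would like to gain another factor of $T$. The cliff does not provide it. A learner working backward already knows the later keys, and one action then decides a large part of the score. The average $\frac1H\sum_ty_t$ fails for a different reason: each action matters little, but every rollout tests all the keys at once.

Thresholds can prevent such parallel testing. If an interval scores zero until most of it is played correctly, then guessing on it almost never affects the coin. However, a reset into the middle of the interval supplies many correct actions for free. The interval must therefore be built from shorter intervals with the same property. Each of these affects the coin so rarely that exponentially many can be grouped together. The resulting lengths grow as a tower.

Let $a$ be the largest power of two not exceeding $A$, and set
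$$\ell_0=2^{14},\qquad \ell_j=a^{\sqrt{\ell_{j-1}}/4}.$$
Let $h$ be the largest integer with $64\ell_{h-1}\le T/4$. Let $H$ be the largest multiple of $\ell_{h-1}$ that is at most $T/4$.

Form a tree of intervals whose root $[H]$ is at level $h$. For $j<h$, the level-$j$ nodes partition $[H]$ into consecutive intervals of length $\ell_j$. Define
$$Y_I=\begin{cases}|I|\prod_{t\in I}y_t&\text{at level }0,\\[3pt] \Big(2\sum_{I'\text{ a child of }I}Y_{I'}-|I|\Big)_+&\text{above level }0,\end{cases}\qquad\quad \Psi=Y_{[H]}/H.$$

Let $\log^*x$ be the number of applications of $\log_2$ needed to bring $x$ to at most $1$. Put $\lambda=(\log^*T-\log^*A)_+$.

**Theorem 3.3. Time-Varying Lower Bound:** *Even when $\mathcal F_r=\{r\}$,*
$$n_{\rm var}\ge c\,16^{-\lambda}\,\frac{T^4A\log|\Pi|}{\epsilon^2}.$$
[Proof: A.5]

**Recoverability.** In this instance, flipping any one bit $y_t$ changes the expected total return by only $O(2^\lambda\epsilon)$. The $T^4$ cost therefore persists in problems where no single mistake is serious.

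### 3.5 The Reward Class

The second term of Theorem 3.1 is also necessary, even though the learner knows the expert's moments exactly.

**Theorem 3.4. Reward Class Lower Bound:** *Both $n_{\rm stat}$ and $n_{\rm var}$ are at least $cT\log|\mathcal F_r|/\epsilon^2$. This holds already for $|\Pi|=2$.* [Proof: A.6]

Together, Theorems 3.1–3.4 give the rates.

**Corollary 3.5. Minimax Rates:**
$$n_{\rm stat}=\Theta\!\left(\frac{T^3A\log|\Pi|+T\log|\mathcal F_r|}{\epsilon^2}\right),$$
*and, up to universal constants,*
$$\frac{16^{-\lambda}T^4A\log|\Pi|+T\log|\mathcal F_r|}{\epsilon^2}\ \lesssim\ n_{\rm var}\ \lesssim\ \frac{T^4A\log|\Pi|+T\log|\mathcal F_r|}{\epsilon^2}.$$

## 4 Can Other Kinds of Access Help?

**Ordinary rollouts.** Expert resets are often harder to arrange than ordinary rollouts. One might hope that a mixture of the two, as in `FILTER`, needs far fewer resets. For a known reward, Algorithm 1 uses $O(T^2A\log|\Pi'|/\epsilon^2)$ of them.

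**Theorem 4.1. Ordinary Rollout Lower Bound:** *Suppose an $\epsilon$-good learner makes at most $n_E$ expert resets and $n_0$ ordinary rollouts. For stationary experts,*
$$n_E\ge c\,\frac{T^2A\log|\Pi|}{\epsilon^2}\qquad\text{or}\qquad n_0\ge\frac c{\epsilon^2}\min\{|\Pi|^{1/16},A^{T/10}\}.$$
*For time-varying experts,*
$$n_E\ge c\,16^{-\lambda}\frac{T^3A\log|\Pi|}{\epsilon^2}\qquad\text{or}\qquad n_0\ge\frac c{\epsilon^2}\min\{|\Pi|^{1/16},A^{cT/8^\lambda}\}.$$
[Proof: A.7]

**Demonstrations.** Now give the learner $N$ complete expert trajectories, including the actions.

**Theorem 4.2. Demonstration Lower Bound:** *Let*
$$p=\min\Big\{1,\frac{\log|\Pi|}{512N\log(TA)}\Big\}.$$
*If $\epsilon\le p/32$, the bounds of Theorems 3.2 and 3.3 hold for such learners after multiplication by $p^2$.* [Proof: A.7]

The rates are thus unchanged for $N$ up to order $\log|\Pi|/\log(TA)$. With $c\log|\Pi|/(\epsilon\log(TA))$ demonstrations, a deterministic stationary expert still requires $\Omega(T^3A\log|\Pi|)$ interactions. A logarithmic factor more demonstrations would let behavioral cloning succeed with no interaction (Foster et al., 2024).

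**Arbitrary resets.** Finally, suppose the learner has a generative model in addition to expert resets. For one interaction, it can sample a successor of any state-action pair.

**Theorem 4.3. Generative Model Lower Bound:** *For time-varying experts and any $|\Pi|\ge A$, an $\epsilon$-good learner with this access needs at least*
$$c\,\frac{T^4A\log|\Pi|}{\epsilon^2\log^3(TA)}$$
*interactions. For stationary experts and $|\Pi|\ge A^T$, the same holds with $T^3$ in place of $T^4$.* [Proof: A.8]

## 5 Discussion

The guarantees for expert resets can be improved in the number of actions and in the size of the reward class. Their horizon dependence is essentially optimal. A polynomial saving in $T$ requires further assumptions or more expert labels, even with a perfect simulator.

Three gaps remain. We do not know whether the factor $16^\lambda$ in Theorem 3.3 reflects a real speedup. We do not know whether a generative model can save any of the logarithms in Theorem 4.3. We also have no upper bound matching the factor $p^2$ in Theorem 4.2.

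These results are worst-case and statistical. The hard instances have very large state spaces, and we have not optimized constants. It would be useful to find natural conditions under which one rollout can safely inform many timesteps.

## A Proofs

### A.1 Hiding Lemma

Our constructions have states $(o,x)$, with a visible part $o$ and a hidden part $x$ in a finite set $\mathcal X$. The policies in $\Pi$ and the rewards in $\mathcal F_r$ read only $o$.

**Lemma A.1.** *Fix a prior over such processes, and fix finite budgets of interactions and demonstrations. There is a family of fully observed MDPs such that any $\epsilon$-good learner for it, within those budgets, yields a second learner that:*

- *sees only visible parts and has the same budgets;*
- *has expected gap at most $2\epsilon T$ under the prior.*

*If the first learner has a generative model, the second needs only the additional ability to return to states it has already received.*

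*Proof.* For each $o$, draw an independent uniform injection $\phi_o:\mathcal X\times[Z]\to[Z^2]$. Whenever the process enters $(o,x)$, draw $i$ uniformly from $[Z]$ and declare the state to be $(o,\phi_o(x,i))$. For fixed $\phi$ this state determines $(o,x)$, so we have an MDP. States whose label is outside the range of $\phi_o$ are unreachable, and we let them lead to a sink.

The second learner simulates the first. It gives each newly received $o$ a uniformly random unused label. It answers queries at states that it has never shown with the sink. Its output policy supplies labels in the same way.

Let $n'$ bound the number of states shown or queried, including the demonstrations and one test episode. Sampling $\phi$ lazily couples the two runs, unless two indices $i$ coincide or a query at an unshown state hits the range of $\phi_o$. This has probability at most
$$\frac{n'^2}{Z}+\frac{n'|\mathcal X|Z}{Z^2-n'},$$
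which is below $\epsilon/2$ for large $Z$. Returns lie in $[-T,T]$, so the expected gaps differ by at most $\epsilon T$. ∎

In each lower bound, we apply the lemma with budgets equal to the claimed thresholds. It therefore suffices to consider learners that see only visible parts and have expected gap at most $2\epsilon T$.

### A.2 Information Lemmas

**Rooms.** We extend the template so that one argument also covers demonstrations. With probability $1-p$, an episode takes place in a dummy room with no ballots and no reward. Otherwise it takes place in a uniformly random room $z\in[m]$. The room is visible.

Each room has its own keys: one in Construction 1, and $H$ in Construction 2. All keys are independent and uniform on $[K]$. A policy in $\Pi$ chooses one ballot position per room, so the class has $K^m$ members. We set $\Delta=8\epsilon/p$ and assume $\epsilon\le p/32$. The moment $J(\pi_E,r)$ does not depend on the keys.

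**The referee.** For the analysis, a referee reveals some keys. It begins by revealing all keys of the rooms visited by demonstrations. Let $U$ be the set of unrevealed keys. Let $\mu$ be their posterior given the past, which includes all announcements of the referee.

After every rollout, the referee repeats the following operations, in a fixed order, until neither applies.

- *Guess.* Suppose some nonempty $I\subseteq U$ and some $\alpha$ satisfy $\mu(\theta_I=\alpha)>K^{-|I|/2}$. The referee announces whether $\theta_I=\alpha$. If so, the keys in $I$ are revealed and are marked as *guessed*.
- *Gift.* The referee reveals a key that a *gift rule* calls for. The rule depends only on which keys have been guessed.

Each operation shrinks $U$ or the support of the posterior, so the total number of operations is bounded. When the referee stops, $\mu$ is *dense*:
$$\mu(\theta_I=\alpha)\le K^{-|I|/2}\qquad\text{for all }I\subseteq U\text{ and all }\alpha.$$
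A room is *solved* if all its keys are revealed.

**One rollout.** Condition on the past, on a start time $t\le H$, and on the room. Let $C$ indicate that the learner continues until it sees the coin. Let $\omega$ consist of $C$, the ballots $v_t,\dots,v_H$, and the actions $a_t,\dots,a_H$. If the learner stops before step $H$, we draw the remaining ballots anyway and pad the actions with a fixed one.

Nothing displayed before the coin depends on the keys. Hence $\omega$ is conditionally independent of $\theta$.

**Lemma A.2.** *Suppose $\mu$ is dense. Let $S\subseteq\{t,\dots,H\}$ be a fixed set of steps whose keys are unrevealed, with each key serving at most $L$ of them. Let $g\in\mathcal A^S$ list the expert's actions on those ballots. Then the law of $(\omega,g)$ is within total variation distance $\sqrt{TA^L}\,K^{-1/4}$ of the* ideal law, *in which $g$ is uniform and independent of $\omega$.*

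*Proof.* In both laws, $\omega$ is generated from the ballots $v$ using independent randomness. It therefore suffices to compare the laws of $(v,g)$.

Compute $g'$ from the same ballots and an independent copy $\theta'\sim\mu$. Then $1+\chi^2=A^{|S|}\Pr[g=g']$. Given $\theta$ and $\theta'$, the vectors $g$ and $g'$ agree at a step with probability $1$ if its two keys agree, and with probability $1/A$ otherwise. These events are independent across steps.

Let $e$ range over the at most $T$ keys involved, and let $I$ range over subsets of them. By density,
$$1+\chi^2\le\mathbb E\prod_e\big(1+A^L\mathbb 1[\theta_e=\theta'_e]\big)=\sum_IA^{L|I|}\Pr[\theta_I=\theta'_I]\le(1+A^LK^{-1/2})^T.$$
Put $u=TA^LK^{-1/2}$. If $u\le1$, then $\chi^2\le2u$, and the distance is at most $\frac12\sqrt{\chi^2}\le\sqrt u$. If $u>1$, the claim is trivial. ∎

Under the ideal law, the bits $(y_\tau)_{\tau\in S}$ are independent Bernoulli$(1/A)$ variables, independent of $\omega$.

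Call a construction, together with its gift rule, *$(\nu,\zeta,\kappa)$-hard* if the following hold whenever the referee has stopped, for every behavior of the learner.

- **(H1)** In an unsolved room, for each start time $t\le H$, some function $\bar\Psi(\omega)\in[0,1]$ satisfies $\mathbb E[C(\Psi-\bar\Psi)^2]\le\nu\,\mathbb E[C]+\zeta$.
- **(H2)** In an unsolved room, a rollout from $t=1$ has $\mathbb E[\Psi]\le\zeta$.
- **(H3)** A solved room that no demonstration visited contains at least $\kappa$ guessed keys.

**Lemma A.3.** *Consider a $(\nu,\zeta,\kappa)$-hard construction with $\log K\ge4$, $\zeta\le1/8$ and $Np\le m/8$. Suppose a learner has expected gap at most $2\epsilon T$. Suppose it makes at most $n_{\rm all}$ rollouts, of which at most $n_{\rm full}$ start at a time in $\{2,\dots,H\}$ and reach the coin. Then*
$$\nu\,n_{\rm full}+\zeta\,n_{\rm all}\ge\frac{\kappa mp^2\log K}{6144\,\epsilon^2}.\tag{1}$$
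*If also $\zeta\le\nu/T$, its interaction budget $n$ satisfies*
$$n\ge\frac{T\kappa mp^2\log K}{30720\,\nu\,\epsilon^2}.\tag{2}$$

*Proof.* Let $B$ be the number of guessed keys, and let $\operatorname{Ent}$ denote Shannon entropy. Define the potential
$$\Phi=|U|\log K-\operatorname{Ent}(\mu)+\tfrac14B\log K .$$
Always $\Phi\ge\frac14B\log K$. After the demonstrations, the unrevealed keys are still uniform, so initially $\Phi=0$.

*The referee does not increase $\Phi$ in expectation.* A gift lowers $|U|\log K$ by $\log K$ and lowers the expected entropy by at most $\log K$.

A guess with success probability $\beta>K^{-|I|/2}$ lowers the expected entropy by the binary entropy of $\beta$. This is at most
$$\beta\log(1/\beta)+\beta\le\beta\big(\tfrac12|I|\log K+1\big).$$
With probability $\beta$, the guess also lowers the other two terms of $\Phi$ by a total of $\frac34|I|\log K$. The expected change in $\Phi$ is thus at most $\beta(1-\frac14|I|\log K)\le0$.

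*A rollout increases $\Phi$ only slightly.* The expected increase is the conditional mutual information between the rollout and $\theta$. This is zero in the dummy room, in a solved room, and for a start time after $H$.

In the remaining case, only the coin is informative. For $x\in[0,1]$ and $x'\in[\frac12,\frac34]$, the Bernoulli divergence satisfies
$$\operatorname{kl}(x,x')\le\frac{(x-x')^2}{x'(1-x')}\le6(x-x')^2.\tag{3}$$
Mutual information is at most the expected divergence to any reference law that does not depend on $\theta$. Using a reference coin of mean $\frac12+\Delta\bar\Psi$ bounds it by $6\Delta^2\,\mathbb E[C(\Psi-\bar\Psi)^2]$.

For $t>1$ apply (H1). For $t=1$ take $\bar\Psi=0$ and apply (H2). Summing over rollouts gives
$$\tfrac14\mathbb E[B]\log K\le6\Delta^2(\nu\,n_{\rm full}+\zeta\,n_{\rm all}).\tag{4}$$

*A good learner needs many guessed keys.* Let $\Psi$ now be the score of the output policy in a uniformly random non-dummy room. The expected gap is at least
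$$p\Delta\tfrac T2(1-\mathbb E\Psi)=4\epsilon T(1-\mathbb E\Psi),$$
so $\mathbb E\Psi\ge\frac12$. On the other hand, (H2) and (H3) give
$$\mathbb E\Psi\le\zeta+\frac{Np}m+\frac{\mathbb E[B]}{\kappa m}.$$
Hence $\mathbb E[B]\ge\kappa m/4$. Substituting this and $\Delta=8\epsilon/p$ into (4) proves (1). For (2), use $n_{\rm full}\le4n/T$ and $n_{\rm all}\le n$. ∎

### A.3 Proof of Theorem 3.1

We use two standard facts. First, exponential weights over $M$ options, run on nonnegative losses, satisfies for every option $j$
$$\sum_i\big(\langle w_i,x_i\rangle-x_i(j)\big)\le\frac{\log M}\eta+\frac\eta2\sum_i\langle w_i,x_i^2\rangle.\tag{5}$$
For $M=1$ the left side is zero. Second, the Performance Difference Lemma (Kakade and Langford, 2002) states that for a Markov policy $\sigma$,
$$J(\pi_E,f)-J(\sigma,f)=\sum_{t=1}^T\mathbb E_{s\sim\rho_E^t}\big[Q_f^\sigma(s,\pi_E)-Q_f^\sigma(s,\sigma)\big].$$
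Here $Q_f^\sigma(s,\pi)$ is the expected remaining return from taking one action from $\pi$ at $s$ and then following $\sigma$.

All weights are positive, so $\sigma_i$ supports every action that any member of $\Pi'$ takes. Conditionally on the past,
$$\mathbb E[x_i(\pi)]=\frac12-\frac1{2T^2}\sum_t\mathbb E_{s\sim\rho_E^t}Q_{f_i}^{\sigma_i}(s,\pi).$$
Therefore
$$\mathbb E\big[\langle w_i,x_i\rangle-x_i(\pi_E)\big]=\frac{J(\pi_E,f_i)-J(\sigma_i,f_i)}{2T^2}.$$
Also $\langle w_i,x_i^2\rangle\le1/\sigma_i(a_t|s_t)$, which has expectation at most $A$. Inequality (5) now gives
$$\mathbb E\sum_i\big[J(\pi_E,f_i)-J(\sigma_i,f_i)\big]\le2T^2\sqrt{2kA\log|\Pi'|}.$$

The losses $x_i'$ lie in $[0,1]$. Applying (5) to them, with comparator $r$, gives
$$\mathbb E\sum_i\big[J(\pi_E,r)-J(\sigma_i,r)\big]\le\mathbb E\sum_i\big[J(\pi_E,f_i)-J(\sigma_i,f_i)\big]+4T\sqrt{2k\log|\mathcal F_r|}.$$
Combine the last two displays and divide by $k$. ∎

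### A.4 Proof of Theorem 3.2

Let $K\ge(TA)^{32}$ and $H=\lfloor T/4\rfloor$, and use no gifts. Each room has one key, so (H3) holds with $\kappa=1$. Put
$$L=\min\big\{\lfloor\tfrac18\log_AK\rfloor,\ \lfloor H/2\rfloor\big\}.$$

Consider a rollout from $t\le H$ in an unsolved room. Let $S$ be its first $\min\{L,H-t+1\}$ steps. Since $T\le K^{1/8}$ and $A^L\le K^{1/8}$, the distance in Lemma A.2 is at most $K^{-1/8}$.

Let $G$ be the number of leading ones in $y_S$, and set $\bar\Psi=(2(t-1)/H-1)_+$. If $G<L$, then $\operatorname{run}(y)=t-1+G$. Hence
$$(\Psi-\bar\Psi)^2\le\min\big\{1,\ 4G^2/H^2+\mathbb 1[G=L]\big\}.$$
The right side is a $[0,1]$-valued function of $(\omega,g)$. Under the ideal law, $G$ is independent of $\omega$ and $\Pr[G\ge j]\le A^{-j}$. Thus
$$\mathbb E[G^2]\le\sum_{j\ge1}(2j-1)A^{-j}=\frac{A+1}{(A-1)^2}\le\frac6A.$$
This proves (H1) with
$$\nu=\frac{24}{AH^2},\qquad \zeta=A^{-L}+K^{-1/8}.$$
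From $t=1$, a positive score requires $G=L$. So (H2) holds with the same $\zeta$.

For $T\ge T_0$,
$$\zeta\le2AK^{-1/8}+A^{-T/10}\le\frac1{AT^3}\le\frac\nu T.\tag{6}$$
Apply (2) with $N=0$, $m=p=1$ and $K=|\Pi|$. ∎

### A.5 Proof of Theorem 3.3

Again let $K\ge(TA)^{32}$.

**The tree.** By induction, each $\ell_j$ is a power of four. Also $\ell_j\ge64\ell_{j-1}$, because $2^{x/4}\ge64x^2$ for $x\ge128$. The partitions are therefore nested. The choice of $h$ and $H$ gives
$$H\ge64\ell_{h-1},\qquad T/5\le H<64\ell_h.$$
So every node above level $0$ has at least $64$ children. Every level-$j$ node $I$, including the root, satisfies
$$64^j\le|I|\le64\ell_j,\qquad 0\le Y_I\le|I|.$$

To bound the height, put $u_j=\sqrt{\ell_j}/16$. Then $u_0=8$ and $u_j=a^{2u_{j-1}}/16\ge a^{u_{j-1}}$. In particular $u_1\ge A$ and $u_j\ge2^{u_{j-1}}$. Since $u_{h-1}\le T$, we obtain $h\le\lambda+2$.

**The gift rule.** A level-$0$ node is *earned* if it contains a guessed key. A higher node is earned if at least a quarter of its children are earned. The referee reveals every key below an earned node.

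Call a node *open* if it or one of its ancestors is earned, and *closed* otherwise. When the referee stops:

- all keys in an open node are revealed;
- no key in a closed level-$0$ node is revealed;
- fewer than a quarter of the children of a closed node are open.

It follows that a room not visited by a demonstration is solved exactly when its root is earned. By induction, an earned level-$j$ node $I$ contains at least $|I|/(4^j\ell_0)$ guessed keys. Thus (H3) holds with
$$\kappa=\frac{H}{4^h\ell_0}\ge1 .$$

Now consider a rollout from $t\le H$ in an unsolved room. Apply Lemma A.2, with $L=1$, to all steps from $t$ onward whose keys are unrevealed. The distance is at most $K^{-1/8}$.

Work under the ideal law and condition on $\omega$. The bits before $t$ and the bits with revealed keys are now constants. The other bits are independent Bernoulli$(1/A)$ variables.

**Closed nodes rarely score.** We claim that a closed level-$j$ node $I\subseteq\{t,\dots,H\}$ satisfies
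$$\Pr[Y_I>0]\le A^{-|I|/8^j}\le A^{-\sqrt{|I|}}.\tag{7}$$
The second inequality follows from $|I|\ge64^j$. The first is immediate at level $0$.

Suppose $I$ has $b$ children, and let $q\le2^{-8}$ be the inductive bound for a closed child. If $Y_I>0$, more than $b/2$ children are nonzero. Fewer than $b/4$ children are open, so more than $b/4$ closed children are nonzero. The children are independent. A union bound over subsets of them gives
$$\Pr[Y_I>0]\le2^bq^{b/4}\le q^{b/8}=A^{-|I|/8^j}.$$

**The variance.** Let $V_j$ be the variance of $Y_I$ for the level-$j$ node $I$ that contains $t$. At level $0$, either $Y_I$ is constant or it vanishes unless the random bit $y_t$ equals $1$. Hence $V_0\le\ell_0^2/A$.

For $j\ge1$, $Y_I$ is a $2$-Lipschitz function of the sum of its independent children. Its variance is therefore at most four times the sum of their variances. Children that are open, or that lie before $t$, contribute nothing. The child containing $t$ contributes $V_{j-1}$. By (7), the remaining children together contribute at most
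$$\frac{|I|}{\ell_{j-1}}\,\ell_{j-1}^2\,A^{-\sqrt{\ell_{j-1}}}\le\ell_j^2A^{-\sqrt{\ell_{j-1}}}\le A^{-\sqrt{\ell_{j-1}}/2}\le\frac1A.$$
So $V_j\le4(V_{j-1}+1/A)$, and consequently
$$V_h\le4^h\Big(\ell_0^2+\frac43\Big)\frac1A\le\frac{2\cdot4^h\ell_0^2}{A}.$$

**Conclusion.** Let $\bar\Psi(\omega)$ be the conditional mean of $\Psi$ under the ideal law. Both $C(\Psi-\bar\Psi)^2$ and $\Psi$ are $[0,1]$-valued functions of $(\omega,g)$. Returning to the true law changes their expectations by at most $K^{-1/8}$.

The variance bound now gives (H1), and (7) at the root gives (H2), with
$$\nu=\frac{2\cdot4^h\ell_0^2}{AH^2},\qquad\zeta=K^{-1/8}+A^{-H/8^h}.\tag{8}$$
Since $H/8^h\ge\sqrt H$, we have $\zeta\le1/(AT^3)\le\nu/T$ for $T\ge T_0$. Finally,
$$\frac\kappa\nu=\frac{AH^3}{2\cdot16^h\ell_0^3}\ge c\,16^{-\lambda}AT^3.$$
Apply (2) with $N=0$, $m=p=1$ and $K=|\Pi|$. ∎

### A.6 Proof of Theorem 3.4

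This is the second-moment argument for detecting a sparse signal (Ingster and Suslina, 2003). Let $F=|\mathcal F_r|\ge2$ and $\Delta=24\epsilon$.

The class $\Pi$ contains the two constant policies $0$ and $1$. Any other action behaves like action $0$. The expert plays a uniformly random $b\in\{0,1\}$, and a hidden bit records whether the first action was $b$.

At time $\lfloor T/2\rfloor+1$, a vector $x\in\{\pm1\}^F$ is displayed, and it remains until the horizon. Its coordinates are independent. They have mean zero, with one exception: after a wrong first action, a secret uniformly chosen coordinate $i$ has mean $-\Delta$. The reward $f_j$ equals $x_j$ once $x$ is displayed, and zero before. The true reward is $f_i$.

All expert moments are zero, and rollouts from $t>1$ carry no information about $(b,i)$. With $n$ interactions, at most $k=\lfloor2n/T\rfloor$ ordinary rollouts reach $x$. We may therefore give the learner $k$ samples for each of the two first actions.

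Let $Q_b$ be the law of these samples, averaged over $i$, and let $Q$ be the uniform law. Then
$$\chi^2(Q_b\|Q)=\frac{(1+\Delta^2)^k-1}F .$$
Suppose $k\Delta^2\le\frac14\log F$. The divergence is then at most $(F^{1/4}-1)/F\le\frac14$. Each $Q_b$ is within total variation $\frac14$ of $Q$, so $Q_0$ and $Q_1$ are within $\frac12$ of each other.

The output policy's first action is then wrong with probability at least $\frac14$. Its expected gap is at least $\Delta T/8=3\epsilon T$, which exceeds $2\epsilon T$. Hence $n\ge T\log F/(8\Delta^2)$. ∎

### A.7 Proofs of Theorems 4.1 and 4.2

For Theorem 4.1, take $N=0$, $m=p=1$ and $K=|\Pi|$. In both constructions $\zeta\le\nu$, so (1) gives
$$2\nu n_E+\zeta n_0\ge\frac{\kappa\log|\Pi|}{6144\,\epsilon^2}.$$
One of the two terms on the left is at least half of the right side. Substitute the values of $\nu$ and $\kappa$ from A.4 and A.5. Bound $\zeta$ by (6) or (8), using $2AK^{-1/8}\le K^{-1/16}$, $H\ge T/5$ and $h\le\lambda+2$. ∎

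For Theorem 4.2, take $K=(TA)^{32}$ and $m=\lfloor\log|\Pi|/\log K\rfloor$. The class then has at most $|\Pi|$ members, and $m\log K\ge\frac12\log|\Pi|$. In particular
$$m\ge\frac{\log|\Pi|}{64\log(TA)},$$
so the stated $p$ satisfies $Np\le m/8$. The hardness parameters in A.4 and A.5 do not depend on $m$ or $p$. Inequality (2) gives both bounds. ∎

### A.8 Proof of Theorem 4.3

Use $m=\lfloor\log_A|\Pi|\rfloor$ rooms, with $p=1$, $\Delta=8\epsilon$ and no ballots. The policy class consists of all maps from rooms to actions. In room $z$ at time $t$, the expert plays an independent uniform key $\theta_{z,t}\in\mathcal A$, and $y_t=\mathbb 1[a_t=\theta_{z,t}]$. Set
$$L=1+\lceil\log_AT\rceil,\qquad M=\lfloor T/(4L)\rfloor,\qquad H=ML.$$
Split $[H]$ into $M$ blocks of length $L$. A block is *passed* if all its bits equal $1$. The score $\Psi$ is the fraction of blocks passed.

By Lemma A.1, we may assume that the learner queries only states it has received. Each such state descends from a single reset.

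Call a coin *useful* if it is displayed and descends from a reset at a time at most $H$. Nothing else that the learner sees depends on $\theta$. Each useful coin requires its own chain of at least $T/4$ interactions after the toss. With budget $n$, there are thus at most $4n/T$ useful coins. We may defer each toss until the coin is first displayed.

Consider a pair $e=(z,I)$ of a room and a block. Give a useful coin *weight* $A^{-b}$ for $e$ if its room is $z$ and the learner chose $b\ge1$ of the actions in block $I$ on the path to it. Otherwise give it weight zero.

At most one block on a path is played only in part. So the weights of one coin sum to at most $1/A+MA^{-L}\le2/A$. Let $W_e$ be the total weight for $e$. On every run, the average of $W_e$ over the $mM$ pairs is at most
$$\bar W=\frac{8n}{TAmM}.$$
Thus at most one eighth of the pairs have $W_e>8\bar W$.

Fix $e=(z,I)$. Halt the learner just before any coin that would push $W_e$ above $8\bar W$. Let $P_e$ be the joint law of the keys, this possibly halted run, and, if it was not halted, the first $H$ actions of the output policy in room $z$. Let $Q_e$ be the same law when block $I$ is scored as failed for every coin that has positive weight for $e$.

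Under $Q_e$, the run is independent of the keys of $e$. Given the run and the other keys, the two scoring rules therefore disagree on a coin with probability equal to its weight. When they disagree, the coin's mean changes by $\Delta/M$. The chain rule and (3) give
$$\operatorname{KL}(Q_e\|P_e)\le6(\Delta/M)^2\cdot8\bar W.$$

Under $Q_e$, the probability that the run is not halted and its output passes $I$ is at most $A^{-L}\le\frac18$. By Pinsker's inequality, the same probability under $P_e$ is at most $\frac18+\sqrt{24\bar W}\,\Delta/M$. Averaging over $e$ and adding the probability of halting gives
$$\mathbb E\Psi\le\frac14+\frac{\Delta\sqrt{24\bar W}}M.$$

As in Lemma A.3, a gap of at most $2\epsilon T$ requires $\mathbb E\Psi\ge\frac12$. Hence $\bar W\ge M^2/(384\Delta^2)$, which means
$$n\ge\frac{TAmM^3}{3072\,\Delta^2}.$$
The time-varying bound follows from $M\ge T/(8L)$, $L\le2\log_A(TA)$ and $m\ge\frac12\log_A|\Pi|$.

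For the stationary bound, let the policy class consist of all maps from (room, time) pairs to actions. It contains the expert and has at most $A^{mT}$ members. Take $m=\lfloor\log_A|\Pi|/T\rfloor$ in the last display. ∎
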